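\documentclass[reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\theoremstyle{definition}
\newtheorem{ex}[lem]{Example}
\newtheorem{re}[lem]{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\Proj}{\overleftarrow{\mathrm{Proj}}}
\newcommand{\Res}{\mathrm{Res}}

\title[A short proof of a strong convergence theorem]{A short proof of a strong
convergence theorem for equilibrium and fixed point problems with the Bregman distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{47H09, 47H10, 47J25}
\keywords{Bregman distance; Equilibrium problem; Fixed point problem;
Halpern iteration; Extragradient method}

\begin{document}

\begin{abstract}
In this paper, we give a short proof of the theorem of Ghadampour, Soori, Agarwal
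and O'Regan on the strong convergence of a Bregman extragradient algorithm in a
reflexive Banach space. The proof consists of one recursive inequality, derived from
the three-point identity, and one argument by contradiction. It needs no preliminary
bound on the iterates, no estimate for the conjugate function and no division into
cases. The weak continuity assumed of the bifunction is not needed either. We end
with an application and an example.
\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a real reflexive Banach space with dual $X^*$, and let $C\subset X$ be
nonempty, closed and convex. Given $g:C\times C\to\mathbb{R}$ vanishing on the
diagonal, we consider the equilibrium problem whose solution set is
\begin{equation}\label{EP}
  EP(g)=\{q\in C:\ g(y,q)\le 0\ \text{ for all } y\in C\}.
\end{equation}

Quoc, Muu and Nguyen \cite{QMN} studied the extragradient method for equilibrium
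problems, and Eskandani, Raeisi and Rassias \cite{ERR} developed a version of it for
Bregman distances in reflexive spaces. Ghadampour, Soori, Agarwal and O'Regan
\cite{GSAO} combined this method with a Bregman nonexpansive mapping, the resolvent of
a second bifunction, and an anchor in the sense of Halpern \cite{Hal}. Their main
result \cite[Theorem 3.1]{GSAO} says that the iterates converge in norm to the Bregman
projection of the anchor onto the set of common solutions.

Their proof has four stages. The iterates are shown to be bounded. The residuals are
estimated through the uniform convexity of the conjugate function. A second recursion
is derived, to which the variational characterization of the projection can be applied.
Then two cases are treated with the lemmas of Xu \cite{Xu} and Maing\'e \cite{Mai}.
The most economical related arguments known to us are those of Nilsrakoo and Saejung
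\cite{NS}, Aoyama, Kimura and Kohsaka \cite{AKK}, and Suantai, Cho and Cholamjiak
\cite{SCC}. They follow the same plan, with the second stage sometimes turned into a
hypothesis of strong nonexpansiveness, which must then be verified for each algorithm.
Saejung and Yotkaew \cite{SY} moved the two cases into a lemma on real sequences.

In this paper, we prove the theorem of \cite{GSAO} without these four stages. We
evaluate each averaging step, including the anchored one, by an exact identity. This
gives the single recursion \eqref{key}, in which every residual is the Bregman distance
$D_f(\xi,\eta)$ between a point $\xi$ and a point $\eta$ used to compute it. At the
indices where the recursion fails to contract, it bounds the last average $h_n$ and
forces the residuals to zero. Boundedness and closeness then pass backwards through the
algorithm, and we obtain a solution nearer to the anchor than the nearest one.

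The ingredients are known, and our contribution is this way of combining them. The
identity for averages is the bias--variance decomposition for Bregman distances
\cite{NN,Pfau}. Distances to the anchor are compared in a similar way in CAT(0) spaces
\cite{Sae}. Dividing the residual by the weight of the anchor is a device that we recall
from work on split problems in Hilbert spaces, such as \cite{Wang}. Every estimate is
proved below. Apart from basic facts on weak convergence, we quote only the results
which say that the steps of the algorithm are defined.

\section{Preliminaries}

Throughout, $f:X\to\mathbb{R}$ is convex and lower semicontinuous. It is strongly
coercive, that is, $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, so its Fenchel conjugate
$f^*$ is finite on $X^*$. It is also Legendre, which here means that $f$ and $f^*$ are
G\^ateaux differentiable. Then $\nabla f:X\to X^*$ is a bijection with inverse
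$\nabla f^*$ \cite{BBC}. We write $D$ for the Bregman distance
\[
  D(y,x)=D_f(y,x)=f(y)-f(x)-\langle y-x,\nabla f(x)\rangle\ge 0 .
\]
The sublevel sets of $D(\cdot,x)$ are closed, convex and bounded, hence weakly
sequentially compact. For a nonempty bounded set $B\subset X$ and $t>0$, put
\[
  \upsilon(B,t)=\inf_{x\in B,\ \|e\|=1}D(x+te,x),\qquad
  \sigma(B,t)=\sup_{x\in B,\ \|e\|=1}D(x+te,x).
\]
We assume that $f$ is totally convex and uniformly Fr\'echet differentiable on bounded
sets. By definition, this says that $\upsilon(B,t)>0$ for $t>0$ and that
$\sigma(B,t)/t\to0$ as $t\downarrow0$, for every such $B$.

Expanding the definition of $D$ gives the three-point identity \cite{CT}
\begin{equation}\label{three}
  D(y,x)=D(y,z)+D(z,x)+\langle y-z,\nabla f(z)-\nabla f(x)\rangle .
\end{equation}
Let $z=\nabla f^*\big(\sum_i t_i\nabla f(\xi_i)\big)$ be a finite average, with
$t_i\ge0$ and $\sum_i t_i=1$. Take $x=\xi_i$ in \eqref{three}, multiply by $t_i$ and
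add. The pairings cancel, and so
\begin{equation}\label{mean}
  D(y,z)=\sum_i t_i\big[D(y,\xi_i)-D(z,\xi_i)\big],\qquad y\in X.
\end{equation}

For sequences in $X$, we write $\xi_n\sim\eta_n$ if
\[
  \|\xi_n-\eta_n\|\to0\quad\text{and}\quad
  D(y,\xi_n)-D(y,\eta_n)\to0\ \text{ for every } y\in X.
\]
This is an equivalence relation, and it preserves boundedness and weak limits. The next
lemma is a variant of known facts on sequential consistency \cite{BI} and on the uniform
continuity of $\nabla f$ \cite{RS1}. It matters for us that only the first argument of
$D$ is assumed bounded.

\begin{lem}\label{close}
If $\{\xi_n\}$ is bounded and $D(\xi_n,\eta_n)\to0$, then $\xi_n\sim\eta_n$.
\end{lem}

\begin{proof}
Let $B$ be a ball containing all points within distance $1$ of some $\xi_n$, and let
$0<t\le1$. If $\|\xi_n-\eta_n\|>t$, take $z$ on the segment $[\xi_n,\eta_n]$ with
$\|\xi_n-z\|=t$. Then $z\in B$, and $\xi_n-z$ is a positive multiple of $z-\eta_n$.
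So \eqref{three} and the monotonicity of $\nabla f$ give
$D(\xi_n,\eta_n)\ge D(\xi_n,z)\ge\upsilon(B,t)>0$. This can hold for only finitely many
$n$. Hence $\|\xi_n-\eta_n\|\to0$.

Next, for $\|e\|=1$, identity \eqref{three} gives
\[
  0\le D(\xi_n+te,\eta_n)\le\sigma(B,t)+D(\xi_n,\eta_n)
  -t\langle e,\nabla f(\eta_n)-\nabla f(\xi_n)\rangle .
\]
Thus $\limsup_n\|\nabla f(\eta_n)-\nabla f(\xi_n)\|\le\sigma(B,t)/t$, and letting
$t\downarrow0$ shows that this upper limit is $0$. Therefore
\[
  D(y,\eta_n)-D(y,\xi_n)=D(\xi_n,\eta_n)
  +\langle y-\xi_n,\nabla f(\xi_n)-\nabla f(\eta_n)\rangle\to0 .\qedhere
\]
\end{proof}

If $\psi:C\to\mathbb{R}$ is convex and lower semicontinuous and $x\in X$, then
$\psi+D(\cdot,x)$ is lower semicontinuous, coercive and strictly convex, so it has
exactly one minimizer on $C$. The following inequality is standard \cite{CT}.

\begin{lem}\label{prox}
This minimizer $z$ satisfies
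\[
  D(y,z)+D(z,x)\le D(y,x)+\psi(y)-\psi(z),\qquad y\in C.
\]
\end{lem}

\begin{proof}
For $0<t<1$, minimality and convexity give
\[
  0\le t[\psi(y)-\psi(z)]+D(z+t(y-z),x)-D(z,x).
\]
Dividing by $t$ and letting $t\downarrow0$, we get
$0\le\psi(y)-\psi(z)+\langle y-z,\nabla f(z)-\nabla f(x)\rangle$. Now use \eqref{three}.
\end{proof}

The Bregman projection $\Proj^f_Kx$ is the minimizer of $D(\cdot,x)$ on a set $K$,
when there is exactly one. We abbreviate $P=\Proj^f_C$.

In \cite{GSAO}, the bifunction $g$ is subject to these conditions, for all $x,y,z\in C$:
\begin{enumerate}
  \item[(A1)] $g(x,y)+g(y,x)\le0$;
  \item[(A2)] $g(x,y)\ge0$ implies $g(y,x)\le0$;
  \item[(A3)] $g(x,z)-g(x,y)-g(y,z)\le c_1D(y,x)+c_2D(z,y)$, with constants $c_1,c_2>0$;
  \item[(A4)] $g$ is jointly weakly continuous;
  \item[(A5)] $g(x,\cdot)$ is convex, lower semicontinuous and subdifferentiable on $C$.
\end{enumerate}
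The next lemma is the extragradient estimate of \cite{QMN,ERR}, written for an arbitrary
point $y$ of $C$ so that it can be used twice.

\begin{lem}\label{extra}
Let $g$ satisfy \emph{(A3)} and \emph{(A5)}, and let $x\in C$ and $0<\lambda\le1/c_1$.
Let $\bar y$ minimize $\lambda g(x,\cdot)+D(\cdot,x)$ on $C$, and let $\bar z$ minimize
$\lambda g(\bar y,\cdot)+D(\cdot,x)$ on $C$. Then
\begin{equation}\label{E}
  D(y,\bar z)+(1-\lambda c_2)D(\bar z,\bar y)\le D(y,x)+\lambda g(\bar y,y),
  \qquad y\in C.
\end{equation}
\end{lem}

\begin{proof}
Lemma \ref{prox} gives
\begin{align*}
  D(\bar z,\bar y)+D(\bar y,x)&\le D(\bar z,x)+\lambda[g(x,\bar z)-g(x,\bar y)],\\
  D(y,\bar z)+D(\bar z,x)&\le D(y,x)+\lambda[g(\bar y,y)-g(\bar y,\bar z)].
\end{align*}
Add these, apply (A3) to $x,\bar y,\bar z$, and discard $(1-\lambda c_1)D(\bar y,x)\ge0$.
\end{proof}

The second bifunction $\varphi:C\times C\to\mathbb{R}$ satisfies, for all $x,y,z\in C$:
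\begin{enumerate}
  \item[(B1)] $\varphi(x,x)=0$;
  \item[(B2)] $\varphi(x,y)+\varphi(y,x)\le0$;
  \item[(B3)] $\limsup_{t\downarrow0}\varphi(tz+(1-t)x,y)\le\varphi(x,y)$;
  \item[(B4)] $\varphi(x,\cdot)$ is convex and lower semicontinuous.
\end{enumerate}
By \cite[Lemmas 1 and 2]{RS2}, for each $x\in X$ there is exactly one point
$Rx=\Res^f_\varphi x$ in $C$ such that
$\varphi(Rx,y)+\langle y-Rx,\nabla f(Rx)-\nabla f(x)\rangle\ge0$ for all $y\in C$.
In view of \eqref{three}, this definition reads
\begin{equation}\label{R}
  D(y,Rx)+D(Rx,x)\le D(y,x)+\varphi(Rx,y),\qquad y\in C.
\end{equation}
We write $F(T)$ for the fixed point set of a mapping $T$. The following is Minty's
classical argument; see \cite{BO}.

\begin{lem}\label{minty}
$F(R)=EP(\varphi)$.
\end{lem}

\begin{proof}
A point $q\in C$ is fixed by $R$ exactly when $\varphi(q,y)\ge0$ for all $y\in C$.
By (B2), this implies $q\in EP(\varphi)$. Conversely, let $q\in EP(\varphi)$, $y\in C$
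and $q_t=ty+(1-t)q$ for $0<t<1$. Then
$0=\varphi(q_t,q_t)\le t\varphi(q_t,y)+(1-t)\varphi(q_t,q)\le t\varphi(q_t,y)$,
and (B3) gives $\varphi(q,y)\ge0$.
\end{proof}

A mapping $S:C\to C$ is Bregman nonexpansive if $D(Sx,Sy)\le D(x,y)$ on $C\times C$.
The set $\hat F(S)$ consists of the weak limits of sequences $\{\xi_n\}\subset C$ with
$\|\xi_n-S\xi_n\|\to0$. The algorithm of \cite{GSAO} applies $S$ to an average $w_n$,
which may lie outside $C$ (Example \ref{outside}). We therefore read $Sx$ as $S(Px)$ for
$x\notin C$. This changes nothing whenever the original algorithm is defined.

\section{Main results}

\begin{thm}[{\cite[Theorem 3.1]{GSAO}}]\label{main}
Let $X$ be a real reflexive Banach space and let $C\subset X$ be nonempty, closed and
convex. Let $f:X\to\mathbb{R}$ be a convex, lower semicontinuous, strongly coercive
Legendre function that, on bounded sets, is bounded, uniformly Fr\'echet differentiable
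and totally convex. Let $g$ satisfy \emph{(A1)--(A5)}, let $\varphi$ satisfy
\emph{(B1)--(B4)}, and put $R=\Res^f_\varphi$. Let $S:C\to C$ be Bregman nonexpansive
with $\hat F(S)=F(S)$, and suppose that $\Omega=F(S)\cap EP(g)\cap F(R)$ is nonempty.
Starting from $x_1\in C$ and $u\in X$, define
\begin{equation}\label{alg}
\left\{
\begin{aligned}
  y_n&=\argmin_{y\in C}\{\lambda_ng(x_n,y)+D(y,x_n)\},\\
  z_n&=\argmin_{y\in C}\{\lambda_ng(y_n,y)+D(y,x_n)\},\\
  v_n&=\nabla f^*\big(\delta_n\nabla f(Rx_n)+(1-\delta_n)\nabla f(Rz_n)\big),\\
  w_n&=\nabla f^*\big(\gamma_{n,1}\nabla f(v_n)+\gamma_{n,2}\nabla f(z_n)
        +\gamma_{n,3}\nabla f(Sz_n)\big),\\
  u_n&=Rw_n,\\
  k_n&=\nabla f^*\big(\beta_n\nabla f(w_n)+(1-\beta_n)\nabla f(Sw_n)\big),\\
  h_n&=\nabla f^*\big(\alpha_{n,1}\nabla f(u)+\alpha_{n,2}\nabla f(x_n)
        +\alpha_{n,3}\nabla f(u_n)+\alpha_{n,4}\nabla f(k_n)\big),\\
  x_{n+1}&=Ph_n,
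\end{aligned}\right.
\end{equation}
where all $\alpha_{n,i},\beta_n,\gamma_{n,i},\delta_n$ lie in $(0,1)$ and
\begin{enumerate}
  \item[\emph{(i)}] $\sum_{i=1}^4\alpha_{n,i}=1$, $\alpha_{n,1}\to0$,
        $\sum_n\alpha_{n,1}=\infty$ and $\liminf_n\alpha_{n,2}\alpha_{n,3}>0$;
  \item[\emph{(ii)}] $\sum_{i=1}^3\gamma_{n,i}=1$ and
        $\liminf_n\gamma_{n,i}\gamma_{n,j}>0$ for $i\ne j$;
  \item[\emph{(iii)}] $0<a\le\lambda_n\le b<\min\{1/c_1,1/c_2\}$ for some constants $a,b$;
  \item[\emph{(iv)}] $\liminf_n\beta_n(1-\beta_n)>0$.
\end{enumerate}
Then $x_n\to\Proj^f_\Omega u$ in norm.
\end{thm}

\begin{proof}
By Lemma \ref{minty}, $\Omega=F(S)\cap EP(g)\cap EP(\varphi)$. The first of these sets
is weakly sequentially closed because $\hat F(S)=F(S)$. The other two are closed and
convex by \eqref{EP}, (A5) and (B4). Hence $D(\cdot,u)$ attains its minimum on $\Omega$.
Let $\hat u$ be any minimizer. We shall prove that $x_n\to\hat u$, which also shows that
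the minimizer is unique.

Put $d(x)=D(\hat u,x)$ and $\alpha_n=\alpha_{n,1}$. By (i)--(iii), the numbers
$\alpha_{n,2}$, $\alpha_{n,3}$, $\gamma_{n,2}$, $\gamma_{n,3}$ and $1-\lambda_nc_2$ have
a lower bound $\theta\in(0,1)$ independent of $n$.

\medskip
\noindent\textbf{Step 1: the recursion.}
By Lemma \ref{prox} with $\psi=0$, the mapping $P$ does not increase $d$. Neither does
$S$, since $S\hat u=\hat u$. Taking $y=\hat u$ in \eqref{R} and \eqref{E} gives
\begin{equation}\label{dec}
  d(Rx)\le d(x)-D(Rx,x),\qquad d(z_n)\le d(x_n)-\theta D(z_n,y_n).
\end{equation}
We now apply \eqref{mean} with $y=\hat u$ to the four averages in turn. For $v_n$, it
gives $d(v_n)\le d(x_n)$. For $w_n$, it gives
\begin{align}
  d(w_n)&\le\gamma_{n,1}d(x_n)+\gamma_{n,2}[d(z_n)-D(w_n,z_n)]
          +\gamma_{n,3}[d(z_n)-D(w_n,Sz_n)]\notag\\
        &\le d(x_n)-\theta^2\big[D(w_n,z_n)+D(w_n,Sz_n)+D(z_n,y_n)\big].\label{w}
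\end{align}
For $k_n$, it gives $d(k_n)\le d(w_n)\le d(x_n)$. For $h_n$, it gives
\begin{align*}
  d(h_n)\le{}&\alpha_n[d(u)-D(h_n,u)]+\alpha_{n,2}[d(x_n)-D(h_n,x_n)]\\
             &+\alpha_{n,3}[d(u_n)-D(h_n,u_n)]+\alpha_{n,4}d(x_n).
\end{align*}
Here $d(u_n)\le d(w_n)-D(u_n,w_n)$ by \eqref{dec}. Using \eqref{w} and
$d(x_{n+1})\le d(h_n)$, we obtain
\begin{equation}\label{key}
  d(x_{n+1})\le(1-\alpha_n)d(x_n)+\alpha_n\big[D(\hat u,u)-D(h_n,u)\big]-\theta^3r_n,
\end{equation}
where
\begin{align*}
  r_n={}&D(h_n,x_n)+D(h_n,u_n)+D(u_n,w_n)\\
        &+D(w_n,z_n)+D(w_n,Sz_n)+D(z_n,y_n).
\end{align*}

\medskip
\noindent\textbf{Step 2: the contradiction.}
Fix $\varepsilon>0$. We claim that, for all large $n$,
\begin{equation}\label{contr}
  d(x_{n+1})\le(1-\alpha_n)d(x_n)+\alpha_n\varepsilon .
\end{equation}
Otherwise \eqref{key} shows that, along a subsequence,
\[
  D(h_n,u)+\frac{\theta^3r_n}{\alpha_n}<D(\hat u,u)-\varepsilon .
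\]
Both terms on the left are nonnegative. So, along this subsequence, $r_n\to0$ and $h_n$
stays in a sublevel set of $D(\cdot,u)$. Passing to a further subsequence, along which
all limits in this step are taken, we have
\begin{equation}\label{nearer}
  h_n\rightharpoonup q,\qquad D(q,u)\le D(\hat u,u)-\varepsilon .
\end{equation}

Apply Lemma \ref{close} to the six terms of $r_n$ in the order written. In each term, the
first argument is either $h_n$ or has been shown to be bounded by an earlier term. Thus
\[
  h_n\sim x_n\sim u_n\sim w_n\sim z_n\sim Sz_n\sim y_n .
\]
All these sequences converge weakly to $q$. In particular, $q\in C$ and
$q\in\hat F(S)=F(S)$. For any $y\in C$, (A1) with \eqref{E}, and (B2) with \eqref{R},
give
\begin{align*}
  \lambda_ng(y,y_n)&\le-\lambda_ng(y_n,y)\le D(y,x_n)-D(y,z_n)\to0,\\
  \varphi(y,u_n)&\le-\varphi(u_n,y)\le D(y,w_n)-D(y,u_n)\to0 .
\end{align*}
Since $\lambda_n\ge a>0$, and $g(y,\cdot)$ and $\varphi(y,\cdot)$ are weakly lower
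semicontinuous by (A5) and (B4), we get $g(y,q)\le0$ and $\varphi(y,q)\le0$. Hence
$q\in\Omega$, and \eqref{nearer} contradicts the choice of $\hat u$. This proves the claim.

\medskip
Finally, if \eqref{contr} holds for $n\ge N$, then
\[
  d(x_{n+1})-\varepsilon\le\big(d(x_N)-\varepsilon\big)\prod_{j=N}^n(1-\alpha_j)\to0,
\]
because $\sum_j\alpha_j=\infty$. As $\varepsilon$ was arbitrary, $D(\hat u,x_n)\to0$.
Lemma \ref{close} with $\xi_n=\hat u$ now gives $x_n\to\hat u$.
\end{proof}

\begin{re}
The proof uses neither (A4), nor the subdifferentiability in (A5), nor condition (iv), so
these hypotheses can be deleted. Condition (A4) is a real restriction. For instance, take
$C=X=\ell^2$ and $f=\frac12\|\cdot\|^2$. Then $g(x,y)=\langle x,y-x\rangle$ satisfies
(A1)--(A3) and (A5), with $c_1=c_2=1$. It fails (A4), since $g(e_n,0)=-1$ for the unit
vectors $e_n\rightharpoonup0$.
\end{re}

\section{Applications and examples}

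The case of a single bifunction, which is \cite[Theorem 4.1]{GSAO}, follows at once.

\begin{thm}
Let $X$, $C$, $f$, $g$, $S$ and the parameters be as in Theorem \ref{main}, and suppose
that $\Omega=F(S)\cap EP(g)$ is nonempty. If $\{x_n\}$ is given by \eqref{alg} with $P$ in
place of $R$, then $x_n\to\Proj^f_\Omega u$ in norm.
\end{thm}

\begin{proof}
Take $\varphi=0$. By Lemma \ref{prox} with $\psi=0$, the point $Px$ satisfies the
inequality \eqref{R} that defines $Rx$. So $R=P$ and $F(R)=C$, and Theorem \ref{main}
applies.
\end{proof}

The following example shows why a convention for $Sw_n$ is needed.

\begin{ex}\label{outside}
Let $X=\mathbb{R}^2$ and $f(s,t)=\frac14(s^4+t^4)$. This function is strongly coercive
and Legendre. Being $C^1$ and strictly convex, it has the required properties on bounded
sets by compactness. Let $C$ be the segment joining $(1,0)$ to $(0,1)$, let
$g=\varphi=0$, and let $S$ be constant with value $(0,1)$. The hypotheses on $g$,
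$\varphi$ and $S$ hold, and $\Omega=\{(0,1)\}$. Take $x_1=(1,0)$ and
$\gamma_{n,i}=\frac13$. Then $y_1=z_1=v_1=x_1$. Since $\nabla f(s,t)=(s^3,t^3)$,
\[
  w_1=\big((2/3)^{1/3},(1/3)^{1/3}\big)\approx(0.874,\,0.693)\notin C .
\]
Thus $Sw_1$ is not defined by the original mapping. With $Sw_n$ read as $S(Pw_n)$,
Theorem \ref{main} gives $x_n\to(0,1)$ for every anchor $u$ and all admissible choices of
the remaining parameters.
\end{ex}

\end{document}
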